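\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf Optimal rates in a censored single-index model\\ with a singular conditional density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a regular single-index model, the index can be estimated at the same rate whether or not the conditional density of the response is known. We show that this can fail when the Fisher information is infinite, and we compute the loss. Suppose that moving the index by $t$ moves the conditional law by a squared Hellinger distance of order $|t|^\alpha$, with $\alpha<2$. A known family then gives the rate $n^{-1/\alpha}$. We convert any estimator of the conditional density with Hellinger error $\varepsilon_n\leq n^{-1/4}$ into an estimator of the index with error $n^{-1/2}\varepsilon_n^{2/\alpha-1}$. If the index acts through an unknown link of smoothness $\beta\geq1$, the minimax rate is exactly $n^{-(\beta+1/2)/(1+\alpha\beta)}$, for every family of order $\alpha\in(1/2,2)$. The threshold $1/2$ is sharp: for Weibull and gamma errors of shape $\alpha<1/2$, the term $1/2$ in the exponent becomes $1/(1+2\alpha)$. The response may be right-censored. The lower bounds come from a comparison of an arbitrary nonregular experiment with a sparse regular one.
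\end{abstract}

\section{Introduction}

The single-index model for a conditional density is a flexible alternative to Cox regression. It only requires the law of a lifetime to depend on the covariates through one linear combination. It was studied by \citet{DHH} for complete data and by \citet{BL} under right censoring, and \citet{ZML} gave an efficient estimator under covariate-dependent censoring. These papers reach a common conclusion. The index is estimable at the rate $n^{-1/2}$, as it would be if the family of conditional densities were known, and the accuracy of the nonparametric step has no first-order effect. All of them assume a smooth conditional density.

Many lifetime models are not smooth. The hazard may jump at a time that depends on the covariates, or failures may be impossible before a threshold, as in the three-parameter Weibull model. The Fisher information is also infinite in the simulation model of \citet{BL}, whose conditional variance vanishes at one value of the index. Such singularities are measured by the order $\alpha<2$ at which the squared Hellinger distance vanishes. In parametric models the optimal rate is $n^{-1/\alpha}$; see \citet{LeCam}, \citet{IH} and, for regression, \citet{Smith}, \citet{CH} and \citet{LMY}. A boundary curve of smoothness $\beta$ is estimable at the rate $n^{-\beta/(1+\alpha\beta)}$, see \citet{HVK} and \citet{JMR}. The closest result to ours is that of \citet{RS}, who found the rate $n^{-(\beta+1/2)/(1+\beta)}$ for linear functionals of a boundary at which the density jumps ($\alpha=1$). To our knowledge, the optimal rate for the index has not been determined for any singularity that moves along an unknown curve.

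We determine it, and for $\alpha>1/2$ we do so without any assumption on the form of the singularity. With a link of smoothness $\beta\geq1$, the minimax rate is
\begin{equation}\label{rate}
n^{-\frac{\beta+1/2}{1+\alpha\beta}},\qquad 1/2<\alpha<2 .
\end{equation}
This is faster than $n^{-1/2}$ and faster than the rate for the link, but polynomially slower than $n^{-1/\alpha}$. The equivalence with the parametric problem is therefore lost, and the rate for the index depends on how well the conditional density can be estimated. Our upper bound expresses this dependence for an arbitrary preliminary estimator, and a data-driven version loses only logarithmic factors. For $\alpha<1/2$, a few pairs of observations can be more informative than all the others together. For Weibull and gamma errors we obtain the minimax exponent on the whole range $0<\alpha<2$, with an elbow at $1/2$.

The estimator uses a smoothed likelihood, a device employed by \citet{GLPV} for a location parameter, together with the usual centering of the covariates given the index. The lower bound is the main difficulty, since it must hold for families about which only a Hellinger bound is known. We use the ``less noisy'' ordering of \citet{KM} and its $\chi^2$ characterization \citep{MP}. \citet{PW} derived lower bounds by comparing a channel with an erasure channel, and \citet{OP} related the erasure probability to the Hellinger diameter. An erasure channel reveals its input exactly, which is too much for our problem. Our Main Lemma replaces it by a channel that reveals its input with a random precision. The estimator used for $\alpha<1/2$ combines close pairs with a coarser fit, in the spirit of the variance estimator of \citet{DMRW}.

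Section \ref{model} describes the model and the estimator. The general results are in Section \ref{results}, and Section \ref{examples} applies them to three examples. The Main Lemma is proved in Section \ref{proofmain}. The remaining technical arguments are in Section \ref{appendix}.

\section{Censored regression model and estimation procedure}\label{model}

\subsection{Notations and general setting}

Let $Y$ be a response, $C$ a censoring variable and $X=(X^{(1)},V)\in\R\times\R^{d-1}$ a vector of covariates, with $d\geq2$. We observe independent copies of $(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\ind_{Y\leq C}$. The first coefficient of the index is fixed at one, and we write
\[
U_\theta=X^{(1)}+\theta'V,\qquad \theta\in\Theta=\{\theta\in\R^{d-1}:|\theta|\leq1\}.
\]
The law of $Y$ given $X$ is assumed to depend only on $U=U_{\theta_0}$.

If $C$ is independent of $(X,Y)$, put $W=(Z,\delta)$. Under the weaker condition $\PP(\delta=1|X,Y)=\PP(\delta=1|Y)$ of \citet{Stute}, which is used by \citet{BL}, put $W=(\delta,\delta Z)$. In both cases $W$ is obtained from $Y$ by a randomization that does not involve $X$. Hence
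\begin{equation}\label{sim}
W\text{ has conditional density } f_{U}(\cdot)\text{ given }X,
\end{equation}
where $(f_u)_{u\in\R}$ is a jointly measurable family of densities with respect to a $\sigma$-finite measure $\nu$. Our general results concern observations $(X_i,W_i)$ from (\ref{sim}), and $W$ may take values in any standard Borel space. Under independent censoring, $f_u(z,1)$ and $f_u(z,0)$ can be taken to be the conditional density and survival function of $Y$. The censoring law then enters only through $\nu$, which our estimators never use.

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\nu$. This quantity is jointly convex and at most $2$.

\begin{assum}\label{design}
$X$ has a Lipschitz density on $\R^d$, with compact support, which is positive on $\{|x|\leq3\}$.
\end{assum}

Let $\mathcal U$ be a compact interval containing the supports of all the $U_\theta$. The density of $(U_\theta,V)$ is Lipschitz in $(\theta,u,v)$ and is bounded below on $[-2,2]\times\{|v|\leq1/2\}$. Consequently $e_\theta(u)=E[V|U_\theta=u]$ and $\mathrm{Var}(V|U_\theta=u)$ are Lipschitz on $\Theta\times[-2,2]$, and the latter is uniformly positive definite there.

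\begin{assum}\label{order}
For some $\alpha\in(0,2)$ and $L\geq1$,
\[
\int_{\mathcal U}H^2(f_u,f_{u+t})\,du\leq L|t|^\alpha\quad(t\in\R),\qquad
\int_{-1}^1H^2(f_u,f_{u+t})\,du\geq L^{-1}|t|^\alpha\quad(|t|\leq L^{-1}).
\]
\end{assum}

The first inequality passes from $Y$ to $W$, because a randomization decreases $H$. So does the second, with another constant, if the singularity lies where $\PP(\delta=1|Y=y)$ is bounded below. In inequalities, $c$ and $C$ denote positive constants that may change from line to line. They depend on the law of $X$ and on fixed quantities such as $\alpha$ and $L$, but not on $n$, $\theta_0$ or the particular $f$.

\subsection{Estimation procedure}

We split the data into three parts and, since this does not affect rates, denote the size of each by $n$. The first part provides a preliminary estimator $(\tilde\theta,\tilde f)$, where $\tilde\theta\in\Theta$ and each $\tilde f_u$ is a density. We only require that, with probability tending to one,
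\begin{equation}\label{prelim}
E_X\,H^2\big(\tilde f_{U_{\tilde\theta}},f_U\big)\leq\varepsilon_n^2,
\end{equation}
where $E_X$ integrates over a new copy of $X$. Such an estimator is constructed in Section \ref{minimax}. Write $\tilde U=U_{\tilde\theta}$.

The second part provides the regressogram $\hat e$ of $V$ on $\tilde U$, with bins of width of order $(\log n/n)^{1/3}$ and value zero on empty bins. By Bernstein's inequality, with probability tending to one,
\begin{equation}\label{regr}
\sup_{|u|\leq2}|\hat e(u)-e_{\tilde\theta}(u)|\leq C(\log n/n)^{1/3}.
\end{equation}

Let $K$ be the logistic density and $K_R=R^{-1}K(\cdot/R)$. We smooth $\tilde f$ in the index, take logarithms, and smooth again:
\[
\bar f_u(w)=\int K_R(s)\tilde f_{u+s}(w)\,ds,\qquad \ell(u,w)=\log\bar f_u(w),\qquad
\bar\ell(u,w)=\int K_R(s)\ell(u+s,w)\,ds .
\]
Since $K(x+a)\leq e^{|a|}K(x)$, the set of $w$ for which $\bar f_u(w)\in\{0,\infty\}$ does not depend on $u$. We put $\ell=0$ on this set. Let $\omega$ be a Lipschitz trimming function with values in $[0,1]$, equal to one on $[-5/4,5/4]$ and to zero outside $[-3/2,3/2]$. On the third part of the data, put $T_i=V_i-\hat e(\tilde U_i)$ and
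\[
M_n(z)=\frac1n\sum_{i=1}^n\omega(\tilde U_i)\,\bar\ell(\tilde U_i+z'T_i,W_i),\qquad
\hat\theta(R,\eta)=\tilde\theta+\argmax_{|z|\leq\eta R}M_n(z).
\]
The second smoothing is what makes $M_n$ locally concave, however irregular $f$ may be.

\subsection{Adaptive choice of the smoothing parameter}

The best $R$ is of order $\varepsilon_n^{2/\alpha}$, which is usually unknown. We use the method of \citet{Lepski}. Take $\eta=1/\log n$, and let $R$ range over the numbers $2^{-k}\leq1/\log n$ with $k\leq n$. Let $B_R$ be the closed ball with center $\hat\theta(R,\eta)$ and radius
\[
\sigma_R=\log n\,\Big\{\big(n\|\nabla^2M_n(0)\|\big)^{-1/2}+R\,(n^{-1/3}+R)\Big\},
\]
where $M_n$ is computed with the parameter $R$. Let $\hat R$ be the smallest value for which $\bigcap_{R\geq\hat R}B_R$ is not empty, and let $\hat\theta^{ad}$ be a point of this intersection.

\section{Asymptotic results}\label{results}

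\subsection{Rate of convergence}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{design} and \ref{order} hold, and that (\ref{prelim}) holds with probability tending to one, where $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Put
\[
v_n=\varepsilon_n^{2/\alpha}\Big\{(n\varepsilon_n^2)^{-1/2}+(\log n/n)^{1/3}+\varepsilon_n^{2/\alpha}\Big\}.
\]
\begin{enumerate}
\item For a small enough constant $\eta$ and $R=\eta^{-2}\varepsilon_n^{2/\alpha}$, we have $\hat\theta(R,\eta)-\theta_0=O_P(v_n)$.
\item If $\varepsilon_n\leq n^{-a}$ for some $a>0$, then $\hat\theta^{ad}-\theta_0=O_P(v_n\log^5n)$.
\end{enumerate}
For fixed $\alpha$ and $L$, both bounds are uniform over any set of $(\theta_0,f)$ on which the probability of (\ref{prelim}) tends to one uniformly.
\end{theorem}

When $\varepsilon_n\leq n^{-1/4}$ the first term dominates, and $v_n$ is of order $n^{-1/2}\varepsilon_n^{2/\alpha-1}$. At $\alpha=2$ this expression is the regular rate $n^{-1/2}$, and at $\varepsilon_n=n^{-1/2}$ it is the parametric rate $n^{-1/\alpha}$. The theorem follows from the next proposition, proved in Section \ref{appconc}.

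\begin{proposition}\label{concave}
Under Assumptions \ref{design} and \ref{order}, there is $\eta_0>0$ with the following property. Condition on the first two parts of the data. Suppose that (\ref{prelim}) holds and that
\[
\eta\leq\eta_0,\qquad\varepsilon_n^{2/\alpha}\leq\eta_0\eta R,\qquad
\zeta:=R+\sup_{|u|\leq2}|\hat e(u)-e_{\tilde\theta}(u)|\leq\eta_0 .
\]
Then, for $x\geq1$, with probability at least $1-Cx^{-2}-C(nR^\alpha)^{-1}$, the eigenvalues of $-\nabla^2M_n(z)$ lie in $[cR^{\alpha-2},CR^{\alpha-2}]$ for all $|z|\leq\eta R$, and
\[
|\hat\theta(R,\eta)-\theta_0|\leq C\big(x\,n^{-1/2}R^{1-\alpha/2}+R\zeta\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{upper}]
The first statement follows from Proposition \ref{concave} and (\ref{regr}). For the second, let $R_*$ be the smallest grid value above $\varepsilon_n^{2/\alpha}\log^2n$. There are $O(\log n)$ grid values $R\geq R_*$. Apply the proposition to each with $x=(\log n)^{3/4}$. The exceptional probabilities add up to at most $C(\log n)^{-1/2}+C(nR_*^\alpha)^{-1}$, which tends to zero. Outside the exceptional events, and for large $n$, we have $\theta_0\in B_R$ for all $R\geq R_*$. Hence $\hat R\leq R_*$, and $|\hat\theta^{ad}-\theta_0|\leq2\sigma_{R_*}\leq Cv_n\log^5n$.
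\end{proof}

\subsection{Lower bound}

For $\beta\geq1$, let $k$ be the largest integer smaller than $\beta$. Let $\|\cdot\|_{C^\beta}$ be the maximum of the sup norms of the derivatives of order $0,\dots,k$ and of the $(\beta-k)$-H\"older constants of those of order $k$. Define
\[
\mathcal G_\beta=\{g:\R\to\R:\ \|g-\mathrm{id}\|_{C^\beta}\leq1/2\}.
\]
The slopes of these links lie in $[1/2,3/2]$. Let $(q_t)_{t\in\R}$ be any jointly measurable family of densities such that
\begin{equation}\label{modulus}
H^2(q_t,q_{t'})\leq L|t-t'|^\alpha\qquad\text{for all }t,t'.
\end{equation}
We consider the submodel $f_u=q_{g(u)}$. The statistician may know $q$ and the law of $X$.

\begin{theorem}\label{lower}
Let $0<\alpha\leq2$ and $\beta\geq1$, and let $p\in[1,2]$ satisfy $p<1+2\alpha$. Under Assumption \ref{design} and (\ref{modulus}), there is $c>0$ such that, for large $n$ and every estimator $\hat\theta$,
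\[
\sup_{\theta\in\Theta,\ g\in\mathcal G_\beta}\PP_{\theta,g}\Big(|\hat\theta-\theta|\geq c\,n^{-\frac{\beta+1/p}{1+\alpha\beta}}\Big)\geq\frac14 .
\]
In particular, one may take $p=2$ when $\alpha>1/2$.
\end{theorem}

The proof replaces $q$ by an experiment that depends only on $\alpha$ and $L$. Let $\chi$ be the density proportional to $(1-x^2)^4$ on $[-1,1]$. It is continuously differentiable on $\R$ and has finite Fisher information. For small $r>0$, put $\rho_j=r2^{-j}$ and let $J$ be a random integer with
\[
\PP(J=j)=128\,L\,j^2\rho_j^\alpha\quad(j\geq1),
\]
the remaining mass being at $0$. Let $N_1,N_2,\dots$ be independent with density $\chi$, and independent of $J$. On input $t$, the new experiment reports
\[
W^*=(J,\ t+\rho_1N_1,\ \dots,\ t+\rho_JN_J).
\]
Most of the time $J=0$ and nothing is learned. With probability about $\rho^\alpha$, the input is seen with precision $\rho$ through a smooth noise. We write $I(\cdot\,;\cdot)$ for mutual information.

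\begin{main}
Assume (\ref{modulus}) with $0<\alpha\leq2$. Let $(S,t_1,\dots,t_n)$ have any joint law such that $S$ takes finitely many values and each $t_i$ lies in a fixed interval of length $2r$. Given these variables, let $W_1,\dots,W_n$ be independent with densities $q_{t_i}$, and let $W_1^*,\dots,W_n^*$ be independent reports on the inputs $t_i$. Then
\[
I(S;W_1,\dots,W_n)\leq I(S;W_1^*,\dots,W_n^*).
\]
\end{main}

From now on put
\begin{equation}\label{hr}
h=n^{-1/(1+\alpha\beta)},\qquad r=h^\beta,\qquad\text{so that}\quad nhr^\alpha=1 .
\end{equation}
Call observation $i$ \emph{active} if $J_i\geq1$, and put $\lambda_i=2^{J_i}$. By (\ref{hr}), an interval of length $h$ contains a bounded number of active index values on average. We will hide a change of $\theta$ by interpolating its effect at these few points.

Let $b$ be a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. For an integer $m_0$, define
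\[
b_{km}(u)=(u/h-k)^m\,b(u/h-k),\qquad0\leq m\leq m_0,
\]
where $k$ ranges over the $O(1/h)$ integers with $kh$ within distance $h$ of $\mathcal U$. The next lemma is proved in Section \ref{appint}.

\begin{lemma}\label{interp}
Let $p$ be as in Theorem \ref{lower}. Let $u_1,\dots,u_n$ be i.i.d.\ in $\mathcal U$, with a density bounded by a constant, and independent of the $J_i$. Let $k(i)$ be the integer nearest to $u_i/h$. If $m_0=m_0(\alpha,p)$ is large enough, one can attach to each active $i$ a function $A_i=\sum_ma^{(i)}_mb_{k(i)m}$, depending only on $(u_l,J_l)_{l\leq n}$, such that
\[
\gamma_i=|a^{(i)}|+\sum_{l\text{ active}}\lambda_l\,|\ind_{l=i}-A_i(u_l)|,\qquad
\Gamma_k=\sum_{i\text{ active},\ k(i)=k}\gamma_i
\]
satisfy $\sup_kE\,\Gamma_k^p\leq C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
\textbf{Step 1.} Let the $\xi_{km}$ be independent with density $\chi$. Call their joint density $\pi$, and put
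\[
g_\xi(u)=u+\kappa r\sum_{k,m}\xi_{km}b_{km}(u).
\]
For a small constant $\kappa$, we have $g_\xi\in\mathcal G_\beta$ and $\|g_\xi-\mathrm{id}\|_\infty\leq r/2$. Let $\Delta=c_0rh^{1/p}$. For $s\in[0,\Delta]$, put
\[
\theta(s)=(s,0,\dots,0)',\qquad u_i=U_{\theta(s),i},\qquad t_i(s,\xi)=g_\xi(u_i).
\]
Draw $S$ uniformly from $\{0,\Delta\}$, and generate the data with parameters $(\theta(S),g_\xi)$. For large $n$ we have $|t_i-X_i^{(1)}|\leq r$, so the Main Lemma applies conditionally on the covariates.

Let $p_s$ be the density of the reports given all the $(X_i,J_i)$, when the index is $\theta(s)$ and $\xi$ is integrated out. For a uniform binary variable, the mutual information lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the two conditional laws. Hence the total variation distance $D$ between the two mixture laws of the original data satisfies
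\begin{equation}\label{tv}
D^2\leq E\|p_\Delta-p_0\|_1\leq\int_0^\Delta E\|\partial_sp_s\|_1\,ds .
\end{equation}

\textbf{Step 2.} Fix $s$ and the $(X_i,J_i)$. In this step $i$ and $l$ run over active observations. We have $p_s(y)=\int F_s(\xi,y)\,d\xi$, where
\[
F_s(\xi,y)=\pi(\xi)\prod_l\prod_{j\leq J_l}\rho_j^{-1}\chi\Big(\frac{y_{lj}-t_l(s,\xi)}{\rho_j}\Big).
\]
The score for $t_l$ is $\psi_l=-\sum_{j\leq J_l}\rho_j^{-1}(\chi'/\chi)(N_{lj})$. These scores are centered, mutually independent and independent of $\xi$, and $\|\psi_l\|_2\leq C\lambda_l/r$.

Put $c_i(\xi)=\partial_st_i=V_{i1}g_\xi'(u_i)$. On the support of $\pi$ this affine function of $\xi$ is bounded. Its gradient is also bounded, because $r\leq h$. Regard $a^{(i)}$ as a vector in the space of $\xi$, supported on the block $k(i)$, and define the vector field
\[
a(\xi)=(\kappa r)^{-1}\sum_ic_i(\xi)\,a^{(i)} .
\]
Then $a\cdot\nabla_\xi t_l=\sum_ic_iA_i(u_l)$. The integral of $\mathrm{div}_\xi(aF_s)$ over $\xi$ vanishes, so
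\[
\partial_sp_s=\int\{\partial_sF_s-\mathrm{div}_\xi(aF_s)\}\,d\xi=\int F_s\sum_k\Xi_k\,d\xi,
\]
where
\[
\Xi_k=\sum_{i:\,k(i)=k}\Big[c_i\sum_l\{\ind_{l=i}-A_i(u_l)\}\psi_l-\frac{a^{(i)}\cdot\nabla(c_i\pi)}{\kappa r\,\pi}\Big].
\]
Under $F_s$, each $\Xi_k$ is centered and $\|\Xi_k\|_2\leq C\Gamma_k/r$. It involves only the blocks $k-1,k,k+1$ of $\xi$ and the noises of the observations with $|u_l/h-k|<1$. Thus $\Xi_k$ and $\Xi_{k'}$ are independent when $|k-k'|\geq3$. Since $p\leq2$,
\[
\|\partial_sp_s\|_1\leq\Big\|\sum_k\Xi_k\Big\|_2\leq\frac Cr\Big(\sum_k\Gamma_k^2\Big)^{1/2}\leq\frac Cr\Big(\sum_k\Gamma_k^p\Big)^{1/p}.
\]

\textbf{Step 3.} Lemma \ref{interp} and Jensen's inequality give $E\|\partial_sp_s\|_1\leq Cr^{-1}h^{-1/p}$. By (\ref{tv}), $D^2\leq Cc_0$, so $D\leq1/2$ for small $c_0$. Every test of $S$ then errs with probability at least $1/4$. Consequently every estimator is at distance at least $\Delta/2$ from $\theta(S)$ with probability at least $1/4$.
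\end{proof}

\subsection{The minimax rate}\label{minimax}

We call $a_n$ the \emph{minimax rate} over a class if some estimator has error $O_P(a_n)$ uniformly over the class while, for some $c>0$ and large $n$, every estimator has maximal probability at least $1/4$ of an error of $ca_n$ or more. We call $\gamma$ the \emph{minimax exponent} if, for every $\epsilon>0$, the first property holds with $n^{-\gamma+\epsilon}$ and the second with $n^{-\gamma-\epsilon}$.

\begin{theorem}\label{exact}
Let $1/2<\alpha<2$ and $\beta\geq1$, and suppose that Assumption \ref{design} holds. Let $\mathcal F$ be a class of families $(f_u)$ such that
\begin{enumerate}
\item every member satisfies Assumption \ref{order}, with the same $L$;
\item for the distance $\{\int_{\mathcal U}H^2(f_u,f_u^\circ)du\}^{1/2}$ and small $\varepsilon$, $\mathcal F$ has an $\varepsilon$-net whose cardinality has logarithm at most $C\varepsilon^{-2/(\alpha\beta)}$;
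\item $\mathcal F$ contains $\{(q_{g(u)})_u:g\in\mathcal G_\beta\}$ for some $q$ satisfying (\ref{modulus}).
\end{enumerate}
Then the minimax rate for $\theta_0$ over $\Theta\times\mathcal F$ is (\ref{rate}).

In particular, (\ref{rate}) is the minimax rate in the model $f_u=q_{g(u)}$, $g\in\mathcal G_\beta$, for every family $q$ that satisfies (\ref{modulus}) and $H^2(q_t,q_{t'})\geq c|t-t'|^\alpha$ on $[-3,3]$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower} with $p=2$.

For the upper bound we use the following property of the $\rho$-estimator of \citet{BB}. Given a finite set $\mathcal N$ of densities and an i.i.d.\ sample from any law $P$, it selects $\hat p\in\mathcal N$ using only the ratios of these densities at the observations. For each $x>0$, with probability at least $1-e^{-x}$,
\[
H^2(P,\hat p)\leq C\Big\{\min_{p\in\mathcal N}H^2(P,p)+\frac{\log(2|\mathcal N|)+x}n\Big\},
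\]
where $C$ is universal. We apply it to the densities $f^\circ_{U_\theta}(w)$ with respect to $P_X\otimes\nu$, where $f^\circ$ runs over an $r^{\alpha/2}$-net of $\mathcal F$ and $\theta$ over an $r$-net of $\Theta$. Here $\log|\mathcal N|\leq Cr^{-1/\beta}=Cnr^\alpha$. Since $(U_\theta,V)$ has a bounded density with bounded support, Assumption \ref{order} shows that the minimum is at most $Cr^\alpha$. Taking $x=nr^\alpha$, we obtain (\ref{prelim}) uniformly, with $\varepsilon_n^2=Cr^\alpha$. This construction is valid for all $\alpha\in(0,2)$.

Theorem \ref{upper} now gives an error of order
\begin{equation}\label{three}
r\big\{h^{1/2}+(\log n/n)^{1/3}+h^\beta\big\}.
\end{equation}
The first term dominates because $\alpha\beta>1/2$, and $rh^{1/2}$ equals (\ref{rate}).

For the last assertion, condition 1 follows from the bounds on the slopes of $g$. For condition 2, recall that a ball of $C^\beta$ on a cube of dimension $k$ has sup-norm $\varepsilon$-entropy $O(\varepsilon^{-k/\beta})$ \citep[Theorem 2.7.1]{VW}. It suffices to approximate $g$ on $\mathcal U$ within $c\varepsilon^{2/\alpha}$.
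\end{proof}

\section{Examples}\label{examples}

In this section the censoring variable is independent of $(X,Y)$, its law is unknown, and $W=(Z,\delta)$. The nets that we use do not depend on this law.

\subsection{A change point in the hazard}

Suppose that follow-up ends at time $6$, so that $C\leq6$, and that $\PP(C=6)>0$. Given $U=u$, let the hazard of $Y$ at time $y\geq0$ be $\mu_0(y,u)$ before $3+g(u)$ and $\mu_1(y,u)$ afterwards. All three functions are unknown. We assume that $g\in\mathcal G_\beta$, that $\mu_0$ takes values in $[1,2]$ and $\mu_1$ in $[3,4]$, and that both have $C^\beta$ norm at most $4$.

When $u$ moves by a small $t$, the logarithm of the density of $W$ changes by $O(|t|)$, except at failure times between the two change points. For $|u|\leq1$ these times fill an interval of length of order $|t|$, on which the ratio of the densities stays away from one. Assumption \ref{order} therefore holds with $\alpha=1$. In the same way, approximating $\mu_0,\mu_1$ within $\varepsilon$ and $g$ within $\varepsilon^2$ gives a Hellinger error $O(\varepsilon)$, so the entropy is $O(\varepsilon^{-2/\beta})$. Constant $\mu_0$ and $\mu_1$ provide the submodel of condition 3.

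By Theorem \ref{exact}, the minimax rate is $n^{-(\beta+1/2)/(1+\beta)}$. It equals $n^{-3/4}$ for Lipschitz functions and $n^{-5/6}$ for $\beta=2$, against $n^{-1}$ when the three functions are known.

\subsection{Weibull and gamma lifetimes with a threshold}

Let $Y=g(U)+\mathcal E$, where $g\in\mathcal G_\beta$ and $\mathcal E$ is independent of $X$, with a standard Weibull or gamma density $\varphi$ of shape $\alpha\in(0,2)$. Suppose that $\PP(C>y)>0$ for all $y$. Let $q_t$ be the density of $W$ when $g(U)=t$. If $x=t'-t\in(0,1]$, then
\[
H^2(q_t,q_{t'})\leq2\int_0^{2x}\varphi+x^2\int_x^\infty\{(\sqrt\varphi)'\}^2\leq Cx^\alpha .
\]
Conversely, for $t<t'$ in a bounded set, an uncensored observation in $(t,t')$ has probability at least $c(t'-t)^\alpha$ under $q_t$ and zero under $q_{t'}$. The family thus has order $\alpha$.

\begin{theorem}\label{weibull}
In this model, under Assumption \ref{design}, the minimax exponent for $\theta_0$ is
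\[
\frac{\beta+\max\big\{\frac12,\ \frac1{1+2\alpha}\big\}}{1+\alpha\beta}\qquad\text{for all }0<\alpha<2,\ \beta\geq1 .
\]
\end{theorem}

\begin{proof}
Theorem \ref{lower} gives the lower bound, on letting $p$ approach $\min(2,1+2\alpha)$. For $\alpha\geq1/2$ the upper bound is (\ref{three}). For $\alpha<1/2$, Section \ref{apppairs} constructs an estimator with error $O_P\{r(h\log n)^{1/(1+2\alpha)}\}$.
\end{proof}

The two regimes have a simple interpretation. Each of the $1/h$ cells of width $h$ locates the index within $r$, and averaging the cells gives $rh^{1/2}$. On the other hand, two observations with almost equal index values, both very close to the threshold, locate the index within $\Delta\ll r$. The expected number of such pairs is of order $h^{-1}(\Delta/r)^{1+2\alpha}$. They improve on averaging exactly when $\alpha<1/2$.

\subsection{A vanishing conditional variance}

In the simulations of \citet{BL}, $Y$ given $U=u$ is $\mathcal N(u,|u|)$ and the censoring variable is positive. The Fisher information of $Y$ for $u$ is $1/|u|+1/(2u^2)$, which is not integrable at zero. On $\mathcal U$ this gives $H^2(f_u,f_{u+t})\leq Ct^2/u^2$ for $|u|\geq2|t|$. For small $t$ and $2|t|\leq u\leq3|t|$, the ratio of the two variances stays away from one. Negative responses are never censored, so $H^2(f_u,f_{u+t})\geq c$ there. Assumption \ref{order} holds with $\alpha=1$.

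For covariates satisfying Assumption \ref{design}, any preliminary estimator with $\varepsilon_n\leq n^{-1/4}$ therefore yields an error $O_P(n^{-3/4})$ or better, so the rate $n^{-1/2}$ is not optimal for this conditional law. The singularity sits at a single value of the index and (\ref{modulus}) fails, so Theorem \ref{lower} does not apply to this example.

\section{Proof of Main Lemma}\label{proofmain}

In the first three steps there is one input $t$, with an arbitrary law $\pi$. The outputs $W$ and $W^*$ are generated independently given $t$.

\textbf{Step 1.} Suppose that $H^2(q_t,q_{t'})\leq\kappa$ for $t,t'$ in a set carrying $\pi$. We claim that every centered $\phi\in L^2(\pi)$ satisfies
\begin{equation}\label{maxcor}
\|E(\phi|W)\|_2^2\leq4\kappa\|\phi\|_2^2 .
\end{equation}
Let $m=\int q_t\,d\pi$, so that $m\,E(\phi|W=\cdot)=\int\phi\,(q_t-m)\,d\pi$. Since $\int(\sqrt{q_t}+\sqrt m)^2d\pi\leq4m$, the Cauchy--Schwarz inequality gives
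\[
\Big\{\int\phi\,(q_t-m)\,d\pi\Big\}^2\leq4m\int\phi^2(\sqrt{q_t}-\sqrt m)^2d\pi .
\]
Divide by $m$ and integrate with respect to $\nu$. By convexity $H^2(q_t,m)\leq\kappa$, and (\ref{maxcor}) follows.

\textbf{Step 2.} Now let $\pi$ be carried by an interval of length $2r$, and let $\phi\in L^2(\pi)$ be centered. Let $\mathcal A_j$ be generated by $t+\rho_lN_l$, $1\leq l\leq j$, with $\mathcal A_0$ trivial. The input is measurable with respect to $\mathcal A_\infty$. Hence $\phi=\sum_{j\geq1}d_j$ in $L^2$, where $d_j=E(\phi|\mathcal A_j)-E(\phi|\mathcal A_{j-1})$.

Given $\mathcal A_{j-1}$, the input lies in an interval of length $2\rho_{j-1}=4\rho_j$, and $\bar d_j=E(d_j|t,\mathcal A_{j-1})$ is a centered function of $t$. Moreover $E(d_j|W,\mathcal A_{j-1})=E(\bar d_j|W,\mathcal A_{j-1})$, because $W$ is independent of the noises given $t$. Applying (\ref{maxcor}) conditionally on $\mathcal A_{j-1}$, we get
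\[
\|E(d_j|W)\|_2^2\leq\|E(\bar d_j|W,\mathcal A_{j-1})\|_2^2\leq4L(4\rho_j)^\alpha\|d_j\|_2^2\leq64L\rho_j^\alpha\|E(\phi|\mathcal A_j)\|_2^2 .
\]
Since $\sum j^{-2}<2$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{chi}
\|E(\phi|W)\|_2^2\leq\sum_{j\geq1}128Lj^2\rho_j^\alpha\,\|E(\phi|\mathcal A_j)\|_2^2=\|E(\phi|W^*)\|_2^2 .
\end{equation}

\textbf{Step 3.} Let $\pi_0,\pi_1$ be two laws on the interval. Put $\pi_x=(1-x)\pi_0+x\pi_1$, and let $m_x$ and $m_x^*$ be the corresponding densities of $W$ and $W^*$. For $0<x<1$, apply (\ref{chi}) with the law $\pi_x$ and the bounded function $\phi=d(\pi_1-\pi_0)/d\pi_x$. This yields
\[
\int\frac{(m_1-m_0)^2}{m_x}\leq\int\frac{(m_1^*-m_0^*)^2}{m_x^*}.
\]
Taylor's formula gives the following expression for the Kullback--Leibler divergence:
\[
\mathrm{KL}(m_1,m_0)=\int_0^1(1-x)\int\frac{(m_1-m_0)^2}{m_x}\,dx .
\]
Hence $\mathrm{KL}(m_1,m_0)\leq\mathrm{KL}(m_1^*,m_0^*)$. Take for $\pi_0$ the law of $t$ and for $\pi_1$ its law given $S$, and average over $S$. We obtain $I(S;W)\leq I(S;W^*)$, which is the lemma for $n=1$.

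\textbf{Step 4.} Let $O_i=(W_1^*,\dots,W_{i-1}^*,W_{i+1},\dots,W_n)$. Conditioning on $O_i$ changes the law of $(S,t_i)$, but not the way in which $W_i$ and $W_i^*$ are generated from $t_i$. Step 3 gives $I(S;W_i|O_i)\leq I(S;W_i^*|O_i)$. Adding $I(S;O_i)$ to both sides, we get $I(S;O_i,W_i)\leq I(S;O_i,W_i^*)$. Apply this for $i=1,\dots,n$ in turn. \hfill$\square$

\section{Conclusion}

When the conditional density has a singularity that moves along an unknown curve, the semiparametric single-index problem is strictly harder than its parametric counterpart. For $1/2<\alpha<2$, the loss is determined by the Hellinger order and the smoothness of the link, and a smoothed pseudo-likelihood attains the optimal rate without logarithmic loss. Under independent censoring, no estimator of the censoring law is needed.

For $\alpha\leq1/2$ we have determined the exponent of the rate but not its logarithmic factors. For $\alpha<1/2$ the lower bound holds for every family, but the matching upper bound is proved only for Weibull and gamma errors. Limit distributions, and censoring that depends on the covariates beyond Stute's condition, are not treated here.

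\section{Appendix}\label{appendix}

\subsection{The smoothed criterion}\label{appconc}

We work conditionally on the first two parts of the data, under (\ref{prelim}). Write $\varepsilon=\varepsilon_n$ and $z_0=\theta_0-\tilde\theta$, so that $U=\tilde U+z_0'V$.

\begin{lemma}\label{first}
We have $|z_0|^\alpha\leq C\varepsilon^2$ and $\int_{-2}^2H^2(\tilde f_u,f_u)\,du\leq C\varepsilon^2$.
\end{lemma}

\begin{proof}
The lower bound on the density of $(\tilde U,V)$ gives
\begin{equation}\label{slab}
\int_{|v|\leq1/2}\int_{-2}^2H^2(\tilde f_u,f_{u+z_0'v})\,du\,dv\leq C\varepsilon^2 .
\end{equation}
Let $v_1,v_2$ be independent and uniform on $\{|v|\leq1/(4L)\}$. By the triangle inequality, the mean of $\int_{-2}^2H^2(f_{u+z_0'v_1},f_{u+z_0'v_2})\,du$ is at most $C\varepsilon^2$. Since $|z_0|\leq2$, Assumption \ref{order} bounds this mean below by $L^{-1}E|z_0'(v_1-v_2)|^\alpha\geq c|z_0|^\alpha$. This proves the first claim. The second follows from it, (\ref{slab}) and the upper bound in Assumption \ref{order}.
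\end{proof}

Suppose that $\varepsilon^2\leq R^\alpha$, let $\mathcal I=[-7/4,7/4]$, and define
\[
D(u,s)=\int K_R(x)H^2(\tilde f_{u+s+x},f_u)\,dx,\qquad D^*(u)=\int K_R(s)D(u,s)\,ds .
\]
We have $\int_{\mathcal I}H^2(\tilde f_{u+x},f_u)\,du\leq C(\varepsilon^2+|x|^\alpha)$. This follows from Lemma \ref{first} and Assumption \ref{order} if $|x|\leq1/4$, and from $H^2\leq2$ otherwise. Hence
\begin{equation}\label{Dint}
\int_{\mathcal I}D(u,s)\,du\leq C(R^\alpha+|s|^\alpha),\qquad\int_{\mathcal I}D^*(u)\,du\leq CR^\alpha .
\end{equation}
Below, $\partial$ denotes differentiation with respect to the index argument.

\begin{lemma}\label{deriv}
For $j\geq1$ and all $u,s$, the function $\ell_j=R^j\partial^j\ell(u+s,\cdot)$ satisfies $|\ell_j|\leq C_j$ and
\[
\Big|\int\ell_jf_u\,d\nu\Big|+\int\ell_j^2\,(f_u+\bar f_{u+s})\,d\nu\leq C_jD(u,s).
\]
\end{lemma}

\begin{proof}
Write $\bar f=\bar f_{u+s}$, $D=D(u,s)$ and $a_j=R^j\partial^j\bar f/\bar f$, with $a_j=0$ where $\bar f\in\{0,\infty\}$. Since $|K^{(j)}|\leq C_jK$, the function $a_j$ is bounded. Also $\int a_j\bar f\,d\nu=0$, and $H^2(\bar f,f_u)\leq D$ by convexity. Using $\int K^{(j)}=0$ and the Cauchy--Schwarz inequality,
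\[
(a_j\bar f)^2\leq C\Big\{\int K_R(x)|\tilde f_{u+s+x}-\bar f|\,dx\Big\}^2\leq C\bar f\int K_R(x)\big(\tilde f_{u+s+x}^{1/2}-\bar f^{1/2}\big)^2dx .
\]
Thus $\int a_j^2\bar f\leq CD$. It follows that $\int a_j^2f_u\leq2\int a_j^2\bar f+CH^2(\bar f,f_u)\leq CD$, and that
\[
\Big|\int a_jf_u\Big|=\Big|\int a_j(f_u-\bar f)\Big|\leq H(\bar f,f_u)\Big\{2\int a_j^2(f_u+\bar f)\Big\}^{1/2}\leq CD .
\]
Finally, $\ell_j-a_j$ is a polynomial in $a_1,\dots,a_{j-1}$ whose terms all have degree at least two.
\end{proof}

Put $m_j(u,s)=\int\partial^j\bar\ell(u+s,w)f_u(w)\,d\nu(w)$, so that $\partial_sm_j=m_{j+1}$. Combine Lemma \ref{deriv}, Jensen's inequality and $K(x+a)\leq e^{|a|}K(x)$. For $|s|\leq CR$ and $j\geq1$, we obtain
\begin{equation}\label{mj}
|m_j(u,s)|\leq C_jR^{-j}D^*(u),\qquad\int\{\partial^j\bar\ell(u+s,\cdot)\}^2f_u\,d\nu\leq C_jR^{-2j}D^*(u).
\end{equation}

\begin{proof}[Proof of Proposition \ref{concave}]
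The constants in Steps 1 to 3 do not depend on $\eta_0$, which is taken small. By Lemma \ref{first}, $|z_0|\leq C\eta_0\eta R\leq\eta R$. We also have $\varepsilon\leq\eta_0^\alpha R^{\alpha/2}$. Write $e=e_{\theta_0}$. Whenever $\omega(\tilde U)$ or $\omega(U)$ is nonzero, we have $U\in\mathcal I$ and
\begin{equation}\label{replace}
\omega(\tilde U)=\omega(U)+O(\zeta),\qquad\hat e(\tilde U)=e(U)+O(\zeta).
\end{equation}

\textbf{Step 1: mean of the gradient.} Since $\tilde U+z_0'T=U-z_0'\hat e(\tilde U)$,
\[
E\nabla M_n(z_0)=E\big[\omega(\tilde U)\,T\,m_1(U,-z_0'\hat e(\tilde U))\big].
\]
By (\ref{Dint})--(\ref{replace}), this differs by $O(\zeta R^{\alpha-1})$ from $E[\omega(U)\{V-e(U)\}m_1(U,-z_0'e(U))]$, which is zero.

\textbf{Step 2: mean of the Hessian.} For $|z|\leq\eta R$ we have $|\tilde U+z'T-U|\leq C\eta R$. Let $p_U$ be the density of $U$, and put $\Sigma(u)=\omega(u)p_U(u)\mathrm{Var}(V|U=u)$, which is Lipschitz. Using (\ref{replace}), and (\ref{mj}) with $j=2,3$,
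\[
E\nabla^2M_n(z)=\int\Sigma(u)m_2(u,0)\,du+O(\eta_0R^{\alpha-2}).
\]
The integral equals $\iint K_R(v-u)\Sigma(u)\int\partial^2\ell(v,\cdot)f_u\,d\nu\,du\,dv$. Replace $\Sigma(u)$ by $\Sigma(v)$. By Lemma \ref{deriv} and (\ref{Dint}), the error from $u\in\mathcal I$ is $O(R^{\alpha-1})$. The error from $u\notin\mathcal I$ involves only $|u-v|\geq1/4$, and is $O(R^{-2}e^{-1/(4R)})$. We are left with
\[
\int\Sigma(v)\int\partial^2\ell(v,\cdot)f_v^R\,d\nu\,dv,\qquad\text{where }f_v^R=\int K_R(v-u)f_u\,du .
\]
By convexity and Lemma \ref{first}, $\int_{-3/2}^{3/2}H^2(f_v^R,\bar f_v)\,dv\leq C(\varepsilon^2+e^{-1/(2R)})$. Write $f^R-\bar f=2\bar f^{1/2}G+G^2$, with $G=(f^R)^{1/2}-\bar f^{1/2}$. Lemma \ref{deriv} gives
\[
\Big|\int\partial^2\ell(v,\cdot)(f_v^R-\bar f_v)\,d\nu\Big|\leq CR^{-2}\big\{D(v,0)^{1/2}H(f_v^R,\bar f_v)+H^2(f_v^R,\bar f_v)\big\}.
\]
Moreover $\int\partial^2\ell(v,\cdot)\bar f_v\,d\nu=-\iota(v)$, where $\iota(v)=\int\{\partial\ell(v,\cdot)\}^2\bar f_v\,d\nu$. Altogether,
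\begin{equation}\label{hess}
-E\nabla^2M_n(z)=\int\Sigma(v)\iota(v)\,dv+O\big(\eta_0^{\min(1,\alpha)}R^{\alpha-2}\big).
\end{equation}

\textbf{Step 3: size of the smoothed information.} Lemma \ref{deriv} and (\ref{Dint}) give $\int_{\mathcal I}\iota\leq CR^{\alpha-2}$. They also give $\int_{\mathcal I}H^2(\bar f_u,f_u)\,du\leq CR^\alpha$. For $t>0$ we have $H^2(\bar f_u,\bar f_{u+t})\leq(t/4)\int_u^{u+t}\iota$. Hence, for $0<t\leq\min(1/4,1/L)$, Assumption \ref{order} and the triangle inequality yield
\[
L^{-1/2}t^{\alpha/2}\leq CR^{\alpha/2}+\frac t2\Big(\int_{-5/4}^{5/4}\iota\Big)^{1/2}.
\]
Taking for $t$ a large constant multiple of $R$, we get $\int_{-5/4}^{5/4}\iota\geq cR^{\alpha-2}$. The matrix $\Sigma$ is positive semidefinite everywhere and uniformly positive definite on $[-5/4,5/4]$. For small $\eta_0$, the eigenvalues of (\ref{hess}) therefore lie in $[cR^{\alpha-2},CR^{\alpha-2}]$.

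\textbf{Step 4: fluctuations.} By (\ref{Dint}) and (\ref{mj}), each derivative of order $j\geq1$ of $M_n$ has variance at most $C_jR^{\alpha-2j}/n$, uniformly in $|z|\leq R$. On the unit ball of $\R^{d-1}$, the sup norm is bounded by a constant times the sum of the $L^2$ norms of the derivatives of order at most $d$. Applying this in the variable $z/R$ gives
\[
E\sup_{|z|\leq R}\|\nabla^2M_n(z)-E\nabla^2M_n(z)\|^2\leq CR^{\alpha-4}/n .
\]
The claim on the eigenvalues thus holds with probability at least $1-C(nR^\alpha)^{-1}$. On this event $M_n$ is strongly concave on $\{|z|\leq\eta R\}$, a ball which contains $z_0$. Its maximizer $\hat z$ then satisfies $|\hat z-z_0|\leq CR^{2-\alpha}|\nabla M_n(z_0)|$. By Step 1 and Chebyshev's inequality,
\[
|\nabla M_n(z_0)|\leq C\zeta R^{\alpha-1}+x\,n^{-1/2}R^{\alpha/2-1}
\]
with probability at least $1-Cx^{-2}$. Since $\hat\theta(R,\eta)-\theta_0=\hat z-z_0$, the proof is complete.
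\end{proof}

\subsection{Interpolation at the active observations}\label{appint}

\begin{proof}[Proof of Lemma \ref{interp}]
Fix an active $i$ and put $k=k(i)$. Call \emph{neighbours} the other active observations $l$ with $|u_l/h-k|<1$. For each of them, put $d_l=|u_l-u_i|/h\leq2$ and $x_l=\min(\lambda_l,1/d_l)$. Rank the neighbours by decreasing $\lambda_l$. Let $\Lambda$ be the value of $\lambda_l$ at rank $m_0+1$, with $\Lambda=1$ if there is no such neighbour. Let $\mathcal S$ be the set of neighbours of rank at most $m_0$ for which $1/d_l\leq\lambda_l$.

We consider two candidates for $A_i$. The first is $A_i=0$, for which $\gamma_i=\lambda_i$. The second is
\[
A_i(u)=b(u/h-k)\prod_{l\in\mathcal S}\frac{u-u_l}{u_i-u_l}.
\]
It equals one at $u_i$, and vanishes at the points of $\mathcal S$ and at the other active points that are not neighbours. Its coefficients and its sup norm are at most $C\prod_{l\in\mathcal S}x_l$. Every neighbour outside $\mathcal S$ has $\lambda_l\leq\max(x_l,\Lambda)$. For this candidate, with sums and products over neighbours,
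\[
\gamma_i\leq C\Big(\prod_{l\in\mathcal S}x_l\Big)\Big\{1+\sum_{l\notin\mathcal S}(x_l+\Lambda)\Big\}\leq C\Lambda\prod_l(2+x_l).
\]
We keep the candidate with the smaller $\gamma_i$.

Write $p=p_1+p_2$ with $0\leq p_1<\alpha$ and $0<p_2<1+\alpha$. If $i$ has $n_i$ neighbours, then $\Gamma_k$ has at most $n_i+1\leq2^{n_i}$ terms. Since $1\leq p\leq2$,
\begin{equation}\label{Gam}
\Gamma_k^p\leq\sum_i2^{n_i}\gamma_i^p\leq C\sum_i\lambda_i^{p_1}\Lambda^{p_2}\Pi,\qquad\Pi=\prod_l2(2+x_l)^{p_2}.
\end{equation}
Here the sums are over the active $i$ with $k(i)=k$, and $\Lambda$ and $\Pi$ depend on $i$. The expected number of terms is at most $Cnhr^\alpha=C$.

Condition on $u_i$ and on $i$ being active. Then $\lambda_i$ is independent of $(\Lambda,\Pi)$, and $E\lambda_i^{p_1}\leq C\sum_jj^22^{-j(\alpha-p_1)}<\infty$. Choose $\sigma>1$ with $\sigma p_2<1+\alpha$. For $l\neq i$, (\ref{hr}) gives
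\[
E\big[(2+x_l)^{\sigma p_2};\ l\text{ is a neighbour}\big]\leq\frac Cn\sum_{j\geq1}j^22^{-j\alpha}\int_0^2\{2+\min(2^j,1/y)\}^{\sigma p_2}dy\leq\frac Cn,
\]
because the integral is at most $Cj2^{j(\sigma p_2-1)_+}$. By independence, $E\Pi^\sigma\leq(1+C/n)^n\leq C$.

For $j\geq1$, the event $\Lambda\geq2^j$ requires $m_0+1$ neighbours with $J_l\geq j$. Its probability is at most $(Cj^22^{-j\alpha})^{m_0+1}$. If $(m_0+1)\alpha>p_2\sigma/(\sigma-1)$, the moment of $\Lambda$ of order $p_2\sigma/(\sigma-1)$ is therefore bounded. H\"older's inequality gives $E\Lambda^{p_2}\Pi\leq C$, and the lemma follows from (\ref{Gam}).
\end{proof}

\subsection{Close pairs}\label{apppairs}

Consider the model of Theorem \ref{weibull} with $\alpha<1/2$. On a first subsample, the construction in the proof of Theorem \ref{exact} provides $\tilde g\in\mathcal G_\beta$. By Lemma \ref{first}, with probability tending to one,
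\begin{equation}\label{gtilde}
\int_{-2}^2|\tilde g-g|^\alpha\leq Cr^\alpha .
\end{equation}
We condition on this subsample and assume (\ref{gtilde}). Put
\[
\Delta=r(h\log n)^{1/(1+2\alpha)},\qquad s=h\Delta/r .
\]
Then $\Delta\leq s=o(h)$ and, by (\ref{hr}), $ns\Delta^\alpha\to0$ and $n^2s\Delta^{2\alpha}=\log n$.

For each $\theta$, form a graph on the uncensored observations of a second subsample. Join $i$ and $j$ if
\[
|U_{\theta,i}-U_{\theta,j}|\leq As\qquad\text{and}\qquad\big|\{Z_i-\tilde g(U_{\theta,i})\}-\{Z_j-\tilde g(U_{\theta,j})\}\big|\leq A\Delta,
\]
where $A$ is a large constant. Let $\mathcal M(\theta)$ be the largest number of edges with no common vertex. Let $\check\theta$ maximize $\mathcal M$ over a $\Delta$-net of $\Theta$ whose cardinality is polynomial in $n$. We show that $\check\theta-\theta_0=O_P(\Delta)$, uniformly in $(\theta_0,g)$.

\textbf{Step 1: near $\theta_0$.} Take $\lfloor2/h\rfloor$ disjoint cells of length $h$ in $[-1,1]$. By (\ref{gtilde}), the mean of $|\tilde g-g|^\alpha$ is at most $Cr^\alpha$ on at least half of them. On such a cell, $\tilde g-g$ is the sum of a polynomial of degree less than $\beta$ and a remainder. The remainder is bounded by $Cr$ and has Lipschitz constant at most $Cr/h$. On polynomials of bounded degree, the $L^\alpha$ quasi-norm on $[0,1]$ is equivalent to any norm. After rescaling, it follows that $\tilde g-g$ has Lipschitz constant at most $Cr/h$ on the cell.

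These cells contain at least $c/s$ disjoint bins of length $s$. Call an observation \emph{sharp} if it is uncensored and $\mathcal E\leq\Delta$. Let $\theta_*$ be a point of the net within $\Delta$ of $\theta_0$. A sharp observation satisfies $Z-\tilde g(U_{\theta_*})=(g-\tilde g)(U)+O(\Delta)$. If $A$ is large enough, two sharp observations whose values of $U$ lie in the same bin are thus joined in the graph of $\theta_*$.

An observation is sharp and falls in a given bin with probability of order $s\Delta^\alpha=o(1/n)$. The number of bins containing at least two sharp observations therefore has mean at least $cs^{-1}(ns\Delta^\alpha)^2=c\log n$. Its variance is at most its mean, because multinomial counts are negatively associated. Hence $\mathcal M(\theta_*)\geq c_1\log n$ with probability tending to one, for some $c_1>0$.

\textbf{Step 2: away from $\theta_0$.} Let $D=|\theta-\theta_0|\geq B\Delta$, with $B\geq1$. In the coordinates $(u,v)=(U_\theta,V)$, the residual of an uncensored observation is
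\[
g\{u+(\theta_0-\theta)'v\}-\tilde g(u)+\mathcal E .
\]
Fix $u_i,u_j,v_j,\mathcal E_i,\mathcal E_j$. The slope of $g$ is at least $1/2$ and $V$ is bounded. Hence the set of $v_i$ that give an edge has Lebesgue measure at most $C\Delta/D$. This set is empty unless $\mathcal E_i-\mathcal E_j$ lies within $CD$ of $(g-\tilde g)(u_j)-(g-\tilde g)(u_i)$. Since $\alpha<1/2$, the density of $\mathcal E_i-\mathcal E_j$ at $x$ is at most
\[
C\int_0^\infty y^{\alpha-1}(y+|x|)^{\alpha-1}dy=C|x|^{2\alpha-1}.
\]
The last event thus has probability at most $CD^{2\alpha}$. As $(U_\theta,V)$ has a bounded density, the expected number of edges is at most
\[
Cn^2s\,\Delta D^{2\alpha-1}\leq CB^{2\alpha-1}\log n=:\mu .
\]
Edges with no common vertex occur independently, so $\PP\{\mathcal M(\theta)\geq m\}\leq\mu^m/m!\leq(e\mu/m)^m$. Take $m=\lceil c_1\log n\rceil$. By choosing the constant $B$ large, we make this probability smaller than any prescribed power of $1/n$. A union bound over the net, together with Step 1, gives $\PP(|\check\theta-\theta_0|\geq B\Delta)\to0$. \hfill$\square$

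\end{document}
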